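\documentclass{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\tr}[1]{\mathrm{tr}\!\left[ #1 \right]}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Ree}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}

\title{A Short Stability Proof for Geometric Adaptive\\ Control of a Quadrotor UAV with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Bisheban and Lee for a quadrotor under geometric control with adaptive neural networks.
The setting is theirs: the networks approximate the disturbances with a bounded error, the weights are confined by a projection, the controller remains well defined along the motion, and the initial attitude error is less than $90^\circ$.
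It is shown that the weight errors are bounded and that the tracking errors are uniformly ultimately bounded, with an ultimate bound as small as desired.
The required gains depend on bounds for the initial attitude and angular velocity errors, but not on a bound for the position error.
The proof bounds the network errors first, and then applies one scalar differential inequality to the attitude and to the position.
It needs no expansion of the networks, no bound on the commanded angular velocity, and no matrix inequality.
\end{abstract}

\section{Introduction}

A small multirotor flying in wind experiences forces and moments that are hard to model.
One remedy is to learn them in flight.
A controller of this kind should come with a stability guarantee that is easy to verify.

In~\cite{LLM10}, a tracking controller for a quadrotor is constructed on the special Euclidean group, and in~\cite{LLM13} it is made robust to bounded disturbances by additional feedback terms.
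Bisheban and Lee~\cite{BL18,BL19} add two adaptive neural networks to the controller of~\cite{LLM10}.
Their main theorem states that, for suitable parameters, the tracking errors and the weight errors are uniformly ultimately bounded.
Their proof places all of these errors in one Lyapunov function.
It expands the networks about the estimated weights, bounds the commanded angular velocity, and finally requires three coupled $3\times3$ matrices to be positive-definite.

Other analyses have been given for controllers without networks.
In~\cite{SCL24}, the disturbance-free case is revisited, and local exponential stability is obtained for all positive gains.
Sliding variables are used in~\cite{RP18} to find a region of attraction that does not involve the position error.
In~\cite{Lopez25}, which is the closest to this paper in method, they yield a streamlined proof that treats the attitude first and the position second, and bounded disturbances are discussed.
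In both~\cite{RP18} and~\cite{Lopez25}, the control moment contains a term that makes the attitude sliding variable obey a closed equation.
The moment of~\cite{BL19} has no such term, so those results do not apply to it directly.

This paper proves the theorem of~\cite{BL19}, with the controller unchanged, from two observations.
First, the weights are projected onto balls and the sigmoid is bounded.
The output errors of the networks are therefore bounded along every motion, and the weights can be left out of the Lyapunov function.
Second, for a suitable ratio of the gains, the attitude error and the position error satisfy the same dissipation inequality.
A single lemma, proved by completing two squares, then handles both.

The ingredients have a long history.
The sliding variable is that of Slotine and Li~\cite{SL87}, and the Lyapunov function has the form used by Spong, Ortega and Kelly~\cite{SOK90}.
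Ultimate boundedness under high-gain linear feedback is shown for manipulators in~\cite{QD91}.
Confining the estimates, so that feedback gives a guarantee regardless of the adaptation, is the principle of adaptive robust control~\cite{YT96}.
The geometric identities and the bound on the thrust mismatch come from~\cite{LLM10}, and they are derived again below.

In summary, the contribution is a short, self-contained proof with explicit conditions on the gains.
As in~\cite{BL19}, it assumes a bounded approximation error, a well-defined controller, and an initial attitude error below $90^\circ$, and the attitude gains are chosen according to the initial angular velocity error.

\section{Problem Formulation}

\subsection{Disturbed Quadrotor Dynamics}

Let $x,v\in\Ree^3$ be the position and velocity of the quadrotor, $R\in\SO$ its attitude, and $\Omega\in\Ree^3$ its angular velocity in the body frame.
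With mass $m>0$ and a symmetric positive-definite inertia matrix $J$, the motion obeys
\begin{gather}
\dot x=v,\qquad m\dot v=mge_3-fRe_3-\Delta_1,\label{eqn:trans}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M_c-\Delta_2.\label{eqn:rot}
\end{gather}
Here $e_3=[0,0,1]^T$ and $\hat yz=y\times z$.
The inputs are the thrust $f\in\Ree$ and the moment $M_c\in\Ree^3$, and the disturbances $\Delta_1,\Delta_2\in\Ree^3$ are unknown functions of the state.
Vectors carry the Euclidean norm, and matrices carry the Frobenius norm and inner product.
The smallest and largest eigenvalues are written $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$.

\subsection{Tracking Problem}

The commands are a smooth position $x_d(t)$ with bounded acceleration, and a smooth unit vector $b_{1_d}(t)$ for the heading.
Write $e_x=x-x_d$ and $e_v=v-\dot x_d$.

A collection of errors is \emph{uniformly ultimately bounded} with ultimate bound $\delta$ if the following holds.
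For every $r>0$ there are $C$ and $t_r$ such that, on each admissible motion with initial errors of norm at most $r$, the errors never exceed $C$, and they are at most $\delta$ for $t\geq t_r$.
None of the constants below depends on the initial time, so it is taken to be zero.

\section{Geometric Adaptive Controller and Its Stability}

We recall the controller of~\cite{BL19} and then state the result.

\subsection{Control Force and Moment}

For positive gains $k_x,k_v$ and an estimate $\bar\Delta_1$ of $\Delta_1$, let
\begin{equation}
A=\bar\Delta_1-k_xe_x-k_ve_v-mge_3+m\ddot x_d.\label{eqn:A}
\end{equation}
The commanded attitude is $R_c=[b_{2_c}\times b_{3_c},\,b_{2_c},\,b_{3_c}]$, where
\begin{equation*}
b_{3_c}=-\frac{A}{\norm{A}},\qquad b_{2_c}=\frac{b_{3_c}\times b_{1_d}}{\norm{b_{3_c}\times b_{1_d}}},
\end{equation*}
and $\hat\Omega_c=R_c^T\dot R_c$.
In terms of $Q=R_c^TR$, the attitude errors are
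\begin{gather*}
\Psi=\tfrac12\tr{I-Q},\qquad \hat e_R=\tfrac12(Q-Q^T),\\
e_\Omega=\Omega-Q^T\Omega_c.
\end{gather*}
For positive gains $k_R,k_\Omega$ and an estimate $\bar\Delta_2$ of $\Delta_2$, the inputs are
\begin{align}
f&=-A^TRe_3,\label{eqn:f}\\
M_c&=\bar\Delta_2-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega\nonumber\\
&\quad-J(\hat\Omega Q^T\Omega_c-Q^T\dot\Omega_c).\label{eqn:Mc}
\end{align}

\subsection{Neural Networks and Adaptive Law}

The index $i=1$ refers to the position and $i=2$ to the attitude.
The network input $x_{nn_1}$ lists $1,x,v$, and $x_{nn_2}$ lists $1$, the Euler angles of $R$, and $\Omega$.
With $N_i$ hidden neurons, the estimates are
\begin{equation*}
\bar\Delta_i=\bar W_i^T\sigma(\bar z_i),\qquad \bar z_i=\bar V_i^Tx_{nn_i},
\end{equation*}
where $\sigma(z)\in\Ree^{N_i+1}$ has the entries $1$ and $1/(1+e^{-z_j})$ for $1\le j\le N_i$.
For positive parameters $\gamma_{w_i},\gamma_{v_i},\kappa_i,c_i$, put
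\begin{gather}
a_1=e_v+c_1e_x,\qquad a_2=e_\Omega+c_2e_R,\label{eqn:a}\\
F_{\bar W_i}=-\gamma_{w_i}\{[\sigma(\bar z_i)-\sigma'(\bar z_i)\bar z_i]a_i^T+\kappa_i\bar W_i\},\nonumber\\
F_{\bar V_i}=-\gamma_{v_i}\{x_{nn_i}[\sigma'(\bar z_i)^T\bar W_ia_i]^T+\kappa_i\bar V_i\}.\nonumber
\end{gather}
Each matrix $Y\in\{\bar W_i,\bar V_i\}$ has a prescribed radius $Y_M\in\{W_{M_i},V_{M_i}\}$, and it is updated with the standard projection~\cite{IS96}.
Thus $\dot Y=F_Y$ if $\norm{Y}<Y_M$, or if $\norm{Y}=Y_M$ and $\langle Y,F_Y\rangle\le0$.
Otherwise,
\begin{equation}
\dot Y=F_Y-\frac{\langle Y,F_Y\rangle}{\norm{Y}^2}Y.\label{eqn:proj}
\end{equation}

The standing assumptions of~\cite{BL18,BL19} are the following.
\begin{itemize}
\item[(A1)] There are constant ideal weights $W_i,V_i$ such that, along the motion,
\begin{equation*}
\norm{\Delta_i-W_i^T\sigma(V_i^Tx_{nn_i})}\le\epsilon_N.
\end{equation*}
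The matrices $W_i,\bar W_i(0)$ have norm at most $W_{M_i}$, and $V_i,\bar V_i(0)$ have norm at most $V_{M_i}$.
The positive constants $\epsilon_N,W_{M_i},V_{M_i}$ are given in advance.
\item[(A2)] The controller is defined along the motion.
That is, $A\neq0$ and $b_{3_c}\times b_{1_d}\neq0$, and the state, the weights, $R_c$ and $\Omega_c$ are locally absolutely continuous.
\end{itemize}
Assumption (A1) implies that the disturbances are bounded along the motion.
The two nonvanishing conditions of (A2) are stated in~\cite{BL18}, and its regularity is implicit in the use of $\dot\Omega_c$ in~\eqref{eqn:Mc}.
Neither~\cite{BL19} nor this paper derives (A2) from the initial data.
All estimates below hold on any interval $[0,T)$, $T\le\infty$, on which (A1) and (A2) hold, with constants independent of $T$.
Differential relations are understood almost everywhere.

\begin{prop}\label{prop:main}
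Assume (A1) and (A2), and let $\gamma_{w_i},\gamma_{v_i},\kappa_i,c_i$ be any positive numbers.
For any $\psi_1\in[0,1)$, $\omega_0\ge0$ and $\delta>0$, there are gains $k_x,k_v,k_R,k_\Omega$ with the following property.
On the motions that start with
\begin{equation}
\Psi(0)\le\psi_1,\qquad\norm{e_\Omega(0)}\le\omega_0,\label{eqn:init}
\end{equation}
the tracking errors $e_x,e_v,e_R,e_\Omega$ and $\Psi$ are uniformly ultimately bounded with ultimate bound $\delta$, and at all times
\begin{equation}
\norm{W_i-\bar W_i}\le2W_{M_i},\qquad\norm{V_i-\bar V_i}\le2V_{M_i}.\label{eqn:weights}
\end{equation}
One may take $k_x=c_1k_v$ and $k_R=c_2k_\Omega$ with any sufficiently large $k_v$ and $k_\Omega$.
The threshold for $k_v$ is independent of $\omega_0$.
\end{prop}

\begin{proof}
The proof occupies the Appendix.
\end{proof}

This contains Proposition~III.1 of~\cite{BL19}, where the commanded attitude in the initial condition is written $R_d(0)$.
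That statement chooses the parameters after the initial condition and does not mention $\omega_0$.
To recover it, fix $k_x,k_v$ first.
Since $A$ and $\dot A$ do not involve the control moment, $e_\Omega(0)$ is then determined independently of $k_R,k_\Omega$, and we take $\omega_0=\norm{e_\Omega(0)}$.
The hypothesis $\norm{e_x(0)}<e_{x_{max}}$ of~\cite{BL19} is not needed.
The ultimate set in~\cite{BL19} also includes the squared weight errors divided by $\max\{\gamma_{w_i},\gamma_{v_i}\}$.
By~\eqref{eqn:weights}, these terms are as small as desired for large adaptive gains.

The proof in~\cite{BL19} also ties $k_R$ to $e_\Omega(0)$, as it takes $\psi_1$ to be the initial value of $\Psi+e_\Omega^TJe_\Omega/(2k_R)$.
That form of the initial condition is covered at the end of the Appendix.

The adaptive law enters the proof only through the bounds on the weights.
The same estimates thus hold for any update that respects these bounds, such as a smooth projection, or no update at all.
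In particular, the proposition guarantees that learning does not destroy stability, but it does not quantify the benefit of learning seen in the experiments of~\cite{BL19}.

\appendix

Section~\ref{sec:id} collects the basic estimates and the lemma.
The lemma is applied to the position in Section~\ref{sec:pos} and to the attitude in Section~\ref{sec:att}, and Section~\ref{sec:all} draws the conclusion.
Throughout, $k_x=c_1k_v$, $k_R=c_2k_\Omega$, $\tilde\Delta_i=\Delta_i-\bar\Delta_i$, and
\begin{equation*}
\psi_2=\tfrac12(1+\psi_1)<1,\qquad\beta=\sqrt{1-(1-\psi_2)^2}<1.
\end{equation*}

\subsection{Identities and Basic Estimates}\label{sec:id}

Whenever $\norm{Y}\ge Y_M$, the update law gives $\langle Y,\dot Y\rangle\le0$.
Hence $\norm{Y}\le Y_M$ at all times, which proves~\eqref{eqn:weights}.
The entries of $\sigma$ lie in $[0,1]$, so the outputs of the ideal and the estimated network both have norm at most $S_i=W_{M_i}\sqrt{N_i+1}$.
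By (A1) and~\eqref{eqn:A},
\begin{equation}
\|\tilde\Delta_i\|\le D_i,\qquad\norm{A}\le k_v\norm{a_1}+B_1,\label{eqn:D}
\end{equation}
where $D_i=2S_i+\epsilon_N$ and $B_1=S_1+mg+m\sup_t\norm{\ddot x_d}$ do not depend on the gains.

Write $Q=\cos\theta\,I+\sin\theta\,\hat n+(1-\cos\theta)nn^T$ with $\norm{n}=1$.
Then $\Psi=1-\cos\theta$ and $e_R=\sin\theta\,n$, and therefore
\begin{equation}
\norm{e_R}^2=\Psi(2-\Psi)\le1,\qquad e_3^TQe_3\ge1-\Psi.\label{eqn:rod}
\end{equation}

\begin{lem}\label{lem:main}
Let $H$ be a constant symmetric positive-definite matrix, and let $c,D>0$ and $k\ge2c\lambda_M(H)$.
Suppose that a scalar $\Phi$ and vectors $p,u$ are absolutely continuous on $[0,t]$ and satisfy there, with $a=u+cp$,
\begin{gather}
\dot\Phi=p^Tu,\qquad\norm{\dot p}\le\norm{u},\qquad\Phi\le\norm{p}^2,\label{eqn:H1}\\
a^TH\dot u\le-k\norm{a}^2+D\norm{a}.\label{eqn:H2}
\end{gather}
Put $\V=\Phi+a^THa/(2ck)$ and $\rho=2D^2/(ck)^2$. Then
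\begin{equation}
\V(t)\le\rho+(\V(0)-\rho)e^{-ct/2}.\label{eqn:decay}
\end{equation}
\end{lem}

\begin{proof}
We have $c\dot\V=cp^Tu+\frac1ka^TH\dot u+\frac cka^TH\dot p$, and the last term is at most $\frac12\norm{a}\norm{u}$.
Substituting~\eqref{eqn:H2} and the identity $2cp^Tu=\norm{a}^2-c^2\norm{p}^2-\norm{u}^2$ gives
\begin{align*}
c\dot\V&\le-\tfrac{c^2}{2}\norm{p}^2-\tfrac12\norm{u}^2-\tfrac12\norm{a}^2+\tfrac12\norm{a}\norm{u}+\tfrac Dk\norm{a}\\
&=-\tfrac{c^2}{2}\norm{p}^2-\tfrac18\norm{a}^2+\tfrac{D^2}{k^2}\\
&\quad-\tfrac12\big(\norm{u}-\tfrac12\norm{a}\big)^2-\big(\tfrac12\norm{a}-\tfrac Dk\big)^2.
\end{align*}
Since $\V\le\norm{p}^2+\norm{a}^2/(4c^2)$, it follows that $\dot\V\le-\frac c2(\V-\rho)$.
Integration yields~\eqref{eqn:decay}.
\end{proof}

\subsection{Position Error Dynamics}\label{sec:pos}

Here we use the bound $\Psi\le\psi_2$.
It is proved in Section~\ref{sec:att} without reference to the position error.

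By~\eqref{eqn:f}, the force $-fRe_3$ is the orthogonal projection of $A$ onto the line of $Re_3$.
Write it as $A-\mathcal X$.
Since $A=-\norm{A}R_ce_3$, \eqref{eqn:rod} shows that $f=\norm{A}e_3^TQe_3\ge(1-\psi_2)\norm{A}$.
By Pythagoras' theorem and~\eqref{eqn:D},
\begin{equation*}
\norm{\mathcal X}\le\beta\norm{A}\le\beta k_v\norm{a_1}+B_1.
\end{equation*}
Equations \eqref{eqn:trans} and~\eqref{eqn:A} give $m\dot e_v=-k_va_1-\tilde\Delta_1-\mathcal X$, so
\begin{equation*}
ma_1^T\dot e_v\le-(1-\beta)k_v\norm{a_1}^2+(D_1+B_1)\norm{a_1}.
\end{equation*}
This is~\eqref{eqn:H2} with $H=mI$, $c=c_1$ and $k=(1-\beta)k_v$, and~\eqref{eqn:H1} is immediate for $(\Phi,p,u)=(\frac12\norm{e_x}^2,e_x,e_v)$.
Choose $k_v$ such that
\begin{equation}
(1-\beta)k_v\ge2c_1m.\label{eqn:kv}
\end{equation}
Then~\eqref{eqn:decay} holds at all times for
\begin{equation*}
\V_1=\frac{\norm{e_x}^2}{2}+\frac{m\norm{a_1}^2}{2(1-\beta)k_x},\qquad\rho_1=\frac{2(D_1+B_1)^2}{(1-\beta)^2k_x^2}.
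\end{equation*}

\subsection{Attitude Error Dynamics}\label{sec:att}

Differentiating $Q=R_c^TR$ gives $\dot Q=Q\hat\Omega-\hat\Omega_cQ=Q\hat e_\Omega$.
Recall that $\tr{\hat y\hat z}=-2y^Tz$, so that $\norm{\hat y}=\sqrt2\norm{y}$.
As $\hat e_R$ is the skew-symmetric part of $Q$,
\begin{gather*}
\dot\Psi=-\tfrac12\tr{Q\hat e_\Omega}=-\tfrac12\tr{\hat e_R\hat e_\Omega}=e_R^Te_\Omega,\\
\sqrt2\norm{\dot e_R}\le\|\dot Q\|=\sqrt2\norm{e_\Omega}.
\end{gather*}
By~\eqref{eqn:rod}, $\Psi\le\norm{e_R}^2$ whenever $\Psi\le1$.
Thus~\eqref{eqn:H1} holds for $(\Phi,p,u)=(\Psi,e_R,e_\Omega)$ as long as $\Psi\le1$.

Next, $\dot e_\Omega=\dot\Omega+\hat\Omega Q^T\Omega_c-Q^T\dot\Omega_c$, so \eqref{eqn:rot} and~\eqref{eqn:Mc} give
\begin{equation*}
J\dot e_\Omega=-k_\Omega a_2-\tilde\Delta_2.
\end{equation*}
This implies~\eqref{eqn:H2} with $H=J$, $c=c_2$, $k=k_\Omega$ and $D=D_2$.
The quantities in the lemma are now
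\begin{equation*}
\V_2=\Psi+\frac{a_2^TJa_2}{2k_R},\qquad\rho_2=\frac{2D_2^2}{k_R^2}.
\end{equation*}
Choose $k_\Omega$, and with it $k_R=c_2k_\Omega$, so large that
\begin{gather}
k_\Omega\ge2c_2\lambda_M(J),\qquad\rho_2\le\psi_2,\label{eqn:kO}\\
\lambda_M(J)(\omega_0+c_2)^2\le2k_R(\psi_2-\psi_1).\label{eqn:kR}
\end{gather}
From~\eqref{eqn:init}, \eqref{eqn:kR} and $\norm{e_R}\le1$, we have $\V_2(0)\le\psi_2$.
On any interval $[0,t]$ where $\Psi\le1$, the lemma then gives
\begin{equation*}
\Psi(t)\le\V_2(t)\le\max\{\V_2(0),\rho_2\}\le\psi_2<1.
\end{equation*}
So there is no first time at which $\Psi=1$.
Hence $\Psi\le\psi_2$, and~\eqref{eqn:decay} holds for $\V_2$, at all times.

\subsection{Stability of the Complete Dynamics}\label{sec:all}

Under \eqref{eqn:kv}--\eqref{eqn:kR} we have shown that
\begin{equation*}
\V_i(t)\le\rho_i+\V_i(0)e^{-c_it/2},\qquad i=1,2.
\end{equation*}
Given a bound on the initial errors, each $\V_i$ is therefore uniformly bounded, and it is at most $2\rho_i$ after a time that depends only on that bound.
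By the definitions of $\V_i$ and~\eqref{eqn:rod},
\begin{align*}
\norm{e_x}^2&\le2\V_1,&\norm{a_1}^2&\le2k_x\V_1/m,\\
\norm{e_R}^2&\le2\Psi\le2\V_2,&\norm{a_2}^2&\le2k_R\V_2/\lambda_m(J).
\end{align*}
Since $\rho_1$ and $\rho_2$ are constant multiples of $k_x^{-2}$ and $k_R^{-2}$, the resulting ultimate bounds tend to zero as $k_v,k_\Omega\to\infty$.
By~\eqref{eqn:a}, so do those for $e_v$ and $e_\Omega$.
The parameter $\omega_0$ enters only~\eqref{eqn:kR}, so the choice of $k_v$ does not depend on it.
This proves Proposition~\ref{prop:main}.\hfill$\square$

\emph{Remark.}
Conditions \eqref{eqn:init} and~\eqref{eqn:kR} were used only to obtain $\V_2(0)\le\psi_2$.
Suppose instead, as in the proof of~\cite{BL19}, that $\Psi+e_\Omega^TJe_\Omega/(2k_R)\le\psi_1$ at $t=0$.
The triangle inequality gives
\begin{equation*}
\sqrt{\V_2(0)}\le\sqrt{\psi_1}+c_2\sqrt{\lambda_M(J)/(2k_R)},
\end{equation*}
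which is at most $\sqrt{\psi_2}$ for large $k_R$.
The conclusion thus holds on that whole set of initial conditions as well.

\end{document}
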